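# On the smallest confidence regions for density ridges under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous confidence regions for a regular compact part of a density ridge in $\mathbb R^m$, when an i.i.d. signal of unknown location is observed with linear long-memory errors. For Gaussian errors of FARIMA type with known memory parameter and long-run covariance, we determine the smallest asymptotic mean volume of any valid region, including the constant. A randomized region attains it without knowledge of the ridge. For closed connected ridges and $\alpha\le 1/(2m+1)$, the chi-square region is optimal if and only if the standardized ridge is a convex hypersurface of constant brightness. We also find the sharp bound on how much the chi-square region can be improved, and an explicit optimal region when the standardized ridge is a sphere of codimension at least two.

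**MSC:** 62M10, 62G15, 62G20, 62C20, 52A40

**Keywords:** confidence region, constant brightness, linear process, long-range dependence, lower bound, ridge

## 1 Introduction

Let
$$X_t=\sum_{j=0}^\infty A_j\varepsilon_{t-j}\qquad(t\in\mathbb Z)\tag{1.1}$$
be an $m$-dimensional linear process with memory parameter $d\in(0,1/2)$, and suppose that we observe
$$Y_t=\theta+\mu_t+X_t\qquad(t=1,\dots,n),\tag{1.2}$$
where $\theta\in\mathbb R^m$ is unknown and the $\mu_t$ are i.i.d., bounded and centered. When the $\mu_t$ lie near a $k$-dimensional manifold, the $k$-dimensional ridge of the density of $Y_t$ serves as a description of that manifold. Beran and Telkmann [4] showed that kernel estimates of the ridge equations have errors of order $a_n=n^{d-1/2}$, with a limit driven by a single Gaussian vector. They proposed simultaneous confidence regions based on a chi-square statistic. Near a regular ridge these are tubes with volume of order $a_n^q$, where $q=m-k$. We ask how much smaller a valid region can be if every method is admitted.

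For regular ridges and Gaussian errors of FARIMA type, we answer this exactly. The smallest volume is $a_n^q$ times the value of a geometric problem: minimize the integrated volume of the projections of a set onto the normal spaces of the ridge, given the Gaussian measure of the set. This has three consequences in the same setting.

- The correctly calibrated and efficiently centered chi-square region can be improved by at most the factor $\{\chi^2_m(1-\alpha)/\chi^2_q(1-\alpha)\}^{q/2}$, and this bound is sharp. For curves it stays bounded as $m\to\infty$. For $k=m/2$ it grows exponentially.
- For a closed connected ridge of codimension at least two, the chi-square region is never optimal. In the plane, at the usual levels, it is optimal precisely when the standardized curve has constant width.
- If the standardized ridge is a circle in $\mathbb R^3$, the optimum is attained by a tube whose cross-section has two flat sides and four corners.

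Ridges are treated in the book [11], and their estimation from i.i.d. data in [12]. Confidence regions for i.i.d. data are constructed in [7, 20, 21]. These papers and [4] concern the validity of particular regions, and we know of no earlier sharp lower bound on the volume. The closest optimality results concern the average width of confidence bands in linear regression; see Bohrer [5], Naiman [17] and Piegorsch [19]. They correspond to codimension one, where a cross-section is an interval. Here the cross-sections are arbitrary sets of any dimension, and the manifold has to be estimated. The degenerate limits that make an exact answer possible go back to [9, 10, 14].

Section 2 fixes the notation. Section 3 separates the estimation of the shape of the ridge from that of its location. The lower bound and a region attaining it are given in Section 4. Section 5 makes the comparison with chi-square regions, and Section 6 lists what remains open. All proofs are in the appendix.

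## 2 Basic definitions and notation

Throughout, $1\le k<m$, $q=m-k$, $a_n=n^{d-1/2}$ and $0<\alpha<1$. We write $\gamma$ for the standard Gaussian measure, $\mathbb B$ for the closed unit ball, and $\operatorname{vol}_l$ for $l$-dimensional volume, with $\operatorname{vol}=\operatorname{vol}_m$. The $\beta$-quantile of the $\chi^2_l$ distribution is $\chi^2_l(\beta)$. The basic assumptions are:

**(A1)** The $\varepsilon_t$ are i.i.d. with mean zero, nonsingular covariance $\Sigma_\varepsilon$ and $\mathbf E|\varepsilon_t|^4<\infty$. The $\mu_t$ are i.i.d., bounded, centered and independent of the innovations. Moreover, $A_0=I$.

**(A2)** $j^{1-d}A_j\to A_\infty$ for some $d\in(0,1/2)$ and some invertible matrix $A_\infty$.

Two further assumptions are needed only for the lower bound:

**(A3)** $\varepsilon_t$ has a density $p_\varepsilon$ with $\sqrt{p_\varepsilon}\in W^{1,2}(\mathbb R^m)$. Its Fisher information matrix for location is denoted by $J$.

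**(A4)** $\sum_jA_jz^j=(1-z)^{-d}B(z)$ for $|z|<1$, where $B$ is continuous on the closed unit disc and invertible on the unit circle.

Causal invertible vector FARIMA filters with a common $d$ satisfy (A2) and (A4). Put
$$\kappa=\frac{\Gamma(d)^2\Gamma(1-2d)\Gamma(2-2d)}{\Gamma(1-d)^2},\qquad \Omega=\kappa A_\infty\Sigma_\varepsilon A_\infty^{\mathrm T},\qquad \Omega_J=\kappa A_\infty J^{-1}A_\infty^{\mathrm T}.$$
For Gaussian innovations, (A3) holds and $\Omega_J=\Omega$.

Let $p$ be the density of $\mu_t+X_t$. By Lemma 1 below, it is smooth and vanishes at infinity together with its derivatives. For a function $f$, write $j_f=(f,\nabla f,\nabla^2f)$. The eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\dots\ge\lambda_m$.

**Definition 1.** Fix $\tau_0\ge0$ and $\tau_1>0$. Let $\mathcal R$ be the closed set of triples $(b,g,H)$ such that $b\ge\tau_0$, $\lambda_{k+1}(H)\le-\tau_1$, and $g$ is orthogonal to some orthonormal system of eigenvectors of $H$ belonging to $\lambda_{k+1},\dots,\lambda_m$. The *ridge* of $p$ is the compact set
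$$R=\{y: j_p(y)\in\mathcal R\}.$$

The thresholds discard faint parts of the ridge; a similar truncation is used in the simulations of [4]. The ridge of the density of $Y_t$ is $\theta+R$. Let $\Pi(y)$ be the orthogonal projection onto the span of the last $q$ eigenvectors of $\nabla^2p(y)$, and put $G=\Pi\nabla p$. Regularity means the following.

**(R)** At each point of $R$, we have $\lambda_k>\lambda_{k+1}$ and the derivative of $G$ has rank $q$. Moreover, $\operatorname{vol}_k(R)>0$.

Under (R), the zeros of $G$ near $R$ form a smooth $k$-dimensional submanifold $\mathcal M\supset R$. We call the ridge *closed* if $R$ is itself a manifold without boundary.

**Definition 2.** A *region* is a set $C_n\subset\mathbb R^m$ whose indicator is a Borel function of the point, the data and an independent randomization. A sequence of regions is *valid* if
$$\liminf_{n\to\infty}\ \inf_\theta\mathbf P_\theta(\theta+R\subset C_n)\ge1-\alpha .$$
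Its *size* is
$$\operatorname{size}(C)=\sup_{L>0}\ \limsup_{n\to\infty}\ \sup_\theta\ \mathbf E_\theta\min\{a_n^{-q}\operatorname{vol}(C_n),L\}.$$

The coverage events are universally measurable. The truncation at $L$ is the usual one of asymptotic minimax theory.

We now define the constant. Under (R), call $S=\Omega^{-1/2}R$ the *standardized ridge*. For $y\in S$, let $\pi_y$ be the orthogonal projection onto the normal space $N_y$ of $\Omega^{-1/2}\mathcal M$. For compact $K\subset\mathbb R^m$, put
$$\Psi(K)=(\det\Omega)^{1/2}\int_S\operatorname{vol}_q(\pi_yK)\,dy,$$
where $dy$ is $k$-dimensional volume. Finally, let
$$W_\Omega(\beta)=\inf\{\mathbf E\Psi(K):\ \mathbf E\gamma(K)\ge\beta\}\qquad(0\le\beta<1).\tag{2.1}$$
The infimum is over random sets $K$ that take finitely many compact values, possibly including the empty set. The function $W_\Omega$ is finite, nondecreasing and convex. We define $W_{\Omega_J}$ in the same way.

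## 3 Asymptotic results for shape and location

We estimate $p$ from the centered observations by
$$\hat p(y)=\frac1{(2\pi)^m}\int_{|s|\le(\log n)^2}e^{-i\langle s,y\rangle}\hat\varphi(s)\,ds,\qquad \hat\varphi(s)=\frac1n\sum_{t=1}^ne^{i\langle s,Y_t-\bar Y_n\rangle}.$$

**Lemma 1.** *Under (A1) and (A2), the characteristic function $\varphi$ of $\mu_t+X_t$ decays at least exponentially. There is $c_0>0$ such that the event*
$$\mathcal E_n=\Big\{\sup_y|j_{\hat p}(y)-j_p(y)|\le a_nn^{-c_0}\Big\}$$
*has probability tending to one.*

The location is estimated by
$$\hat\theta=\sum_{t=1}^nw_tY_t,\qquad w_t\propto\{t(n+1-t)\}^{-d},\qquad\sum_tw_t=1.$$
This is an asymptotic form of the weights of Adenstedt [1]. Put $\xi_n=a_n^{-1}\Omega^{-1/2}(\theta-\hat\theta)$, and let $\gamma_n$ be the centered Gaussian law with the covariance of $\xi_n$.

**Lemma 2.** *Under (A1) and (A2), $\gamma_n\to\gamma$ in total variation, and*
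$$\sup_{K\ \mathrm{convex}}|\mathbf P(\xi_n\in K)-\gamma_n(K)|=O(n^{-1/4}).$$

*Remark 1.* It is known that centering removes the leading long-memory term; see [3, 16]. Lemma 1 is the version needed here, and its proof uses a martingale decomposition as in [14]. In [4], the mean is set to zero as a normalization, but the procedure does not use this information. Our lower bound requires $\theta$ to be unknown, as Lemma 1 makes clear.

## 4 Smallest confidence regions

**Theorem 1.** *Under (A1)–(A4) and (R), every valid sequence of regions satisfies*
$$\operatorname{size}(C)\ge W_{\Omega_J}(1-\alpha)>0 .$$

*Remark 2.* The regions in Theorem 1 need not be tubes, equivariant, or based on a density estimate. They may use the time order of the data and every feature of the model except $\theta$.

For the upper bound, let
$$\hat R^\delta=\{y:\operatorname{dist}(j_{\hat p}(y),\mathcal R)\le\delta\},\qquad\delta_n=a_n/\log n .$$
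Sets on which the ridge conditions hold approximately are also used in [21]. For compact $K$, define
$$C_n(K)=\hat\theta+\hat R^{\delta_n}+a_n\Omega^{1/2}K,$$
where the sums are Minkowski sums.

The best $K$ depends on the unknown ridge, so we choose it from the data. Let $\mathcal K$ be the countable family of distributions $\Lambda$ such that $\int\gamma(K)\,\Lambda(dK)\ge1-\alpha$ and $\Lambda$ puts rational weights on finitely many sets, each a finite union of closed cubes with rational vertices. Put $N_n=\sqrt{\log n}$. Choose subfamilies $\mathcal K_n\uparrow\mathcal K$ with at most $N_n$ members, involving only unions of at most $N_n$ cubes. Define
$$\hat v(\Lambda)=\int_1^2\!\!\int\min\big\{a_n^{-q}\operatorname{vol}\big(\hat R^{x\delta_n}+a_n\Omega^{1/2}K\big),N_n\big\}\,\Lambda(dK)\,dx .\tag{4.1}$$
Draw $\hat\Lambda\in\mathcal K_n$ with probability proportional to $\exp\{-N_n\hat v(\Lambda)\}$, draw $\hat K$ from $\hat\Lambda$, and put $C_n^*=C_n(\hat K)$. The only model parameters used are $d$ and $\Omega$.

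**Theorem 2.** *Assume (A1) and (A2).*

(i) *If $K$ is a convex body with $\gamma(K)\ge1-\alpha$, then $C_n(K)$ is valid. Under (R), $a_n^{-q}\operatorname{vol}(C_n(K))\to\Psi(K)$ in probability.*

(ii) *The sequence $C_n^*$ is valid. Under (R), $\operatorname{size}(C^*)\le W_\Omega(1-\alpha)$.*

**Corollary 1.** *Assume (A1), (A2), (A4) and (R), with Gaussian innovations. Then the smallest size of a valid sequence of regions is $W_\Omega(1-\alpha)$, and $C_n^*$ attains it.*

*Remark 3.* Validity in Theorem 2 does not require (R). It therefore holds also for ridges with multiple eigenvalues or crossings. It needs neither a density for the innovations nor a restriction on $d\in(0,1/2)$.

## 5 Comparison with chi-square regions

In this section, (A1), (A2) and (R) are assumed. Let $r^2=\chi^2_m(1-\alpha)$. The *chi-square region* is $C_n(r\mathbb B)$, and its size is $W_\chi=\Psi(r\mathbb B)$. We compare it with $W=W_\Omega(1-\alpha)$. Under the assumptions of Corollary 1, the equality $W_\chi=W$ means that the chi-square region is optimal among all regions.

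*Remark 4.* This benchmark is related to the region of [4] as follows. In the notation of that paper, the region is given by $\hat G_k^{\mathrm T}\Sigma_\zeta^{-1}\hat G_k\le a_n^2x$ with $x=\chi_q^2(1-\alpha/2)$. There is also an eigenvalue condition, which holds on the ridge with probability tending to one.

Suppose that the ridge is closed and that the convergence in [4, Thm. 4] holds uniformly near it. Integration by parts in the coefficients $\mathbf b_j^{(r)}$ of [4] shows that the limit process is $\zeta=-DG_k\,V^{1/2}\xi$, with $\xi\sim\gamma$. Here $V$ is the asymptotic covariance of the sample mean, and $\Omega=e(d)V$ with $0.98<e(d)<1$ [22]. Hence the normalized quadratic form converges to $|\pi_y\xi|^2$, $y\in S$.

At a maximum of $y\mapsto\langle\xi,y\rangle$ on $S$, the vector $\xi$ is normal to $S$. Thus $\max_y|\pi_y\xi|^2=|\xi|^2$, and the simultaneous coverage tends to $\mathbf P(\chi^2_m\le x)$. For $\alpha=0.05$, this is $0.919$ for curves in the plane and $0.830$ for surfaces in $\mathbb R^3$. The exact calibration is $x=r^2$. With this value, the cross-sections near the ridge are, to first order, translates of those of $C_n(r\mathbb B)$ enlarged by the factor $e(d)^{-1/2}$.

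**Theorem 3.** *We have*
$$1\le\frac{W_\chi}{W}\le\rho_{m,k}:=\bigg\{\frac{\chi^2_m(1-\alpha)}{\chi^2_q(1-\alpha)}\bigg\}^{q/2}.$$
*For all $m,k,d,\alpha$, the ratio comes arbitrarily close to $\rho_{m,k}$ in models with Gaussian FARIMA$(0,d,0)$ errors, suitable thresholds, and a closed connected ridge satisfying (R).*

*Remark 5.* For $\alpha=0.05$, we have $\rho_{2,1}\approx1.25$, $\rho_{3,1}\approx1.30$ and $\rho_{3,2}\approx1.43$. The usual expansion of chi-square quantiles gives $\rho_{m,k}\to e^{k/2}$ as $m\to\infty$ with $k$ fixed, and $\rho_{2k,k}=2^{k/2+o(k)}$.

A convex body has *constant brightness* if all its orthogonal projections onto hyperplanes have the same volume. In the plane this is the same as constant width. Let $F_l$ be the distribution function of $(\chi^2_l)^{1/2}$. For $l\ge2$, let $r_l^*$ be the unique positive root of $xF_l'(x)=F_l(x)$; for example, $r_2^*\approx1.585$.

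**Theorem 4.** *Suppose that the ridge is closed and connected. Then $W_\chi=W$ if and only if the following three conditions hold:*

(a) $k=m-1$;

(b) *$S$ bounds a convex body of constant brightness;*

(c) $r\ge r_m^*$.

*Condition (c) holds whenever $\alpha\le1/(2m+1)$.*

*Remark 6.* The proof of sufficiency uses (b) only to show that the normals of $S$ are uniformly distributed. It therefore covers unions of circles in the plane with isotropic Gaussian errors, the setting of Model 2 in [4]. At the 95% level, the optimal half-width is then $2.448\,e(d)^{1/2}>2.42$ standard errors of the sample mean. The calibration in [4] gives $2.241$. No valid region can be that small.

In higher codimension, not even a round sphere has an optimal chi-square region. In this case, problem (2.1) can be solved explicitly.

**Theorem 5.** *Let $q\ge2$. Suppose that $S$ is a round $k$-sphere or, more generally, the relative boundary of a $(k+1)$-dimensional convex body of constant brightness. Use orthogonal coordinates $z=(z',z'')\in\mathbb R^{k+1}\times\mathbb R^{q-1}$, with the first factor parallel to this body. Put $g(x)=x^2-2k\log x$ and*
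$$K_c=\big\{z:\ g\big(\max\{|z'|,r_{k+1}^*\}\big)+|z''|^2\le c\big\},$$
*where $c$ is determined by $\gamma(K_c)=1-\alpha$. Then $K_c$ is a convex body and $W=\Psi(K_c)$.*

Thus the nonrandomized region $C_n(K_c)$ has size $W$. The body $K_c$ is shaped like a barrel, which gives the cross-section described in the introduction.

## 6 Final remarks

For non-Gaussian innovations satisfying (A3), Theorems 1 and 2 determine the order of the volume but leave a gap between the constants $W_{\Omega_J}$ and $W_\Omega$. As in [4], the memory parameter and the long-run covariance are treated as known. Coverage is uniform in $\theta$, but we do not claim uniformity in the other parts of the model.

The region $C_n^*$ serves to show that the bound is sharp. For computation, $C_n(K)$ with a fixed convex body is the natural choice. For $q=1$, the first-order condition for (2.1) among symmetric convex bodies is the equation of the Gaussian Minkowski problem [15]. For $q\ge2$ and general ridges, we do not know whether convex sets suffice in (2.1).

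## Appendix: Proofs

The letters $c,C$ denote positive constants that may depend on the model.

**Proof of Lemma 1.** Near the origin, $|\mathbf Ee^{i\langle s,\varepsilon_t\rangle}|\le e^{-c|s|^2}$. For large $|s|$ and $j\ge j_s=C|s|^{1/(1-d)}$, the vector $A_j^{\mathrm T}s$ lies in this neighborhood and has length at least $cj^{d-1}|s|$. Hence
$$|\varphi(s)|\le\exp(-c|s|^2j_s^{2d-1})\le\exp(-c|s|^{1/(1-d)}).$$

Take $\theta=0$, and write $\varphi=\varphi_\mu\varphi_X$. Conditioning on $(X_t)$ shows that
$$\frac1n\sum_te^{i\langle s,Y_t\rangle}-\frac{\varphi_\mu(s)}n\sum_te^{i\langle s,X_t\rangle}$$
has $L^2$ norm at most $n^{-1/2}$. Put
$$U_t=e^{i\langle s,X_t\rangle}-\varphi_X(s)(1+i\langle s,X_t\rangle).$$
Let $\mathcal F_l=\sigma(\varepsilon_i,\ i\le l)$ and $P_l=\mathbf E(\cdot\mid\mathcal F_l)-\mathbf E(\cdot\mid\mathcal F_{l-1})$. Split $\langle s,X_t\rangle=x_-+x_0+x_+$ according to lags smaller than, equal to and larger than $j$. Then
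$$P_{t-j}U_t=(\mathbf Ee^{ix_-})\,e^{ix_+}(e^{ix_0}-\mathbf Ee^{ix_0})-i\varphi_X(s)x_0 .$$
The moment assumption and (A2) give
$$\|e^{ix_0}-\mathbf Ee^{ix_0}-ix_0\|_2\le C|s|^2(j+1)^{2d-2},$$
$$\|(\mathbf Ee^{ix_-})e^{ix_+}-\varphi_X(s)\|_2\le\|x_+\|_2+\|x_0+x_+\|_2\le C|s|(j+1)^{d-1/2}.$$
Put $d'=\max(2d-1/2,\,d/2)\in(0,d)$. Since $x_0$ and $x_+$ are independent,
$$\|P_{t-j}U_t\|_2\le C|s|^2(j+1)^{2d-3/2}\le C|s|^2(j+1)^{d'-1}.$$
By orthogonality of the projections,
$$\Big\|\sum_tU_t\Big\|_2^2\le C|s|^4\sum_{l\le n}\Big(\sum_{t=\max(l,1)}^n(t-l+1)^{d'-1}\Big)^2\le C|s|^4n^{1+2d'}.$$
Moreover,
$$\big|e^{-i\langle s,\bar Y_n\rangle}(1+i\langle s,\bar X_n\rangle)-1\big|\le|s|^2|\bar Y_n|^2+|s||\bar\mu_n|,$$
and $\mathbf E|\bar Y_n|^2\le Cn^{2d-1}\le Cn^{d'-1/2}$. Together these bounds give
$$\mathbf E|\hat\varphi(s)-\varphi(s)|\le C(1+|s|^2)n^{d'-1/2}.$$
Fourier inversion and the decay of $\varphi$ now yield $\mathbf E\sup|j_{\hat p}-j_p|\le C(\log n)^{2m+8}n^{d'-1/2}$. Markov's inequality proves the lemma for any $c_0\in(0,d-d')$. □

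**Proof of Lemma 2.** By (A2), as $|h|\to\infty$,
$$|h|^{1-2d}\operatorname{cov}(X_{t+h},X_t)\to\frac{\Gamma(d)\Gamma(1-2d)}{\Gamma(1-d)}A_\infty\Sigma_\varepsilon A_\infty^{\mathrm T}.$$
Let $w$ be the Beta$(1-d,1-d)$ density. Then $nw_{\lceil nx\rceil}\to w(x)$ and $nw_{\lceil nx\rceil}\le Cw(x)$. Also,
$$n^{1-2d}\big|\operatorname{cov}(X_{\lceil nx\rceil},X_{\lceil ny\rceil})\big|\le C|x-y|^{2d-1}.$$
We use the classical identity (see [18])
$$\int_0^1|x-y|^{2d-1}\{y(1-y)\}^{-d}\,dy=\Gamma(d)\Gamma(1-d)\qquad(0\le x\le1).$$
Write $\sum_tw_tX_t=\sum_{j\le n}D_j\varepsilon_j$, where $D_j=\sum_tw_tA_{t-j}$ and $A_l=0$ for $l<0$. Dominated convergence gives
$$a_n^{-2}\sum_jD_j\Sigma_\varepsilon D_j^{\mathrm T}\to\Omega.\tag{A.1}$$
Since $\sum w_t^2=O(1/n)=o(a_n^2)$, the first assertion follows.

Apply Hölder's inequality with exponent $1/(d+1/4)$ for $(w_t)$ and $1/(3/4-d)$ for $(A_l)$. This gives
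$$\max_j|D_j|\le Cn^{d-3/4}=Ca_nn^{-1/4}.\tag{A.2}$$
The same bound holds for $\max_tw_t$. Thus $\xi_n$ is a sum of independent centered vectors whose third absolute moments add up to $O(n^{-1/4})$. For such a sum with identity covariance, the error of the Gaussian approximation on convex sets is at most $Cm^{1/4}$ times the sum of these moments [2]. Standardizing and passing to the limit over finite partial sums proves the second assertion. □

The next two lemmas are geometric. They are stated for $\Omega=I$, so that $S$ is a compact subset of $\mathcal M$. The general case follows by a linear change of variables. The first is a standard Minkowski content computation.

**Lemma A.1.** *Let $K$ be compact, and let $a\downarrow0$.*

(i) *For $\eta>0$, $\liminf a^{-q}\operatorname{vol}(S+a(K+\eta\mathbb B))\ge\Psi(K)$.*

(ii) *If the compact sets $S_a$ lie within distance $o(1)$ of $S$ and within distance $o(a)$ of $\mathcal M$, then $\limsup a^{-q}\operatorname{vol}(S_a+aK)\le\Psi(K)$.*

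*Proof.* Use tubular coordinates $(y,v)\mapsto y+av$, $v\in N_y$, over a relatively compact neighborhood of $S$ in $\mathcal M$. On the sets in question, $v$ is bounded and the Jacobian is $a^q(1+O(a))$.

(i) Let $y$ be a density point of $S$ in $\mathcal M$, and let $v=\pi_yz$ with $z\in K$. As $z-v$ is tangent at $y$, there are points $y_a\in S$ with $y_a=y-a(z-v)+o(a)$. Hence $y+av=y_a+az+o(a)$ belongs to $S+a(K+\eta\mathbb B)$ for small $a$. Apply Fatou's lemma.

(ii) Suppose that $y+av\in S_a+aK$ along a sequence $a\downarrow0$. Then $y\in S$, and $y+av=y_a+az_a+o(a)$ with $y_a\in\mathcal M$ and $z_a\in K$. Since $|y_a-y|=O(a)$, we have $\pi_y(y_a-y)=O(a^2)$. Therefore $v=\pi_yz_a+o(1)$, and so $v\in\pi_yK$. Apply the reverse Fatou lemma. □

Let $\ell$ be a supporting line of the convex function $W_\Omega$ at $1-\alpha$. It is nondecreasing, and
$$\ell(1-\alpha)=W_\Omega(1-\alpha),\qquad\Psi(K)\ge\ell(\gamma(K))\quad\text{for all compact }K.\tag{A.3}$$
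The following lemma shows that irregular sets cannot cover translates of $S$ more cheaply than tubes do.

**Lemma A.2.** *As $a\downarrow0$, uniformly over Borel sets $C\subset\mathbb R^m$,*
$$\min\{a^{-q}\operatorname{vol}(C),\ell(1)\}\ge\ell\big(\gamma\{z:S+az\subset C\}\big)-o(1).$$

*Proof.* Otherwise there are $a_i\downarrow0$ and sets $C_i$ such that $K_i=\{z:S+a_iz\subset C_i\}$ satisfies
$$\gamma(K_i)\to b,\qquad\limsup a_i^{-q}\operatorname{vol}(C_i)<\ell(b).$$
Fix $M,\rho>0$ and a smooth probability density $\psi$ supported in $\rho\mathbb B$. Put
$$f_i=\mathbf 1_{K_i\cap M\mathbb B}*\psi,\qquad \tilde f_i(x)=\int\mathbf 1_{C_i}(x-a_iz)\psi(z)\,dz .$$
Then $\int\tilde f_i=\operatorname{vol}(C_i)$, and $\tilde f_i(y+a_iz)\ge f_i(z)$ for all $y\in S$ and all $z$.

The $f_i$ have a common Lipschitz constant and are supported in a common compact set. Along a subsequence, they converge uniformly to a function $f$. Given $\delta>0$, there is thus $\eta>0$ such that $\{f\ge s+\delta\}+\eta\mathbb B\subset\{f_i\ge s\}$ for all $s>0$ and all large $i$. Hence
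$$\operatorname{vol}(C_i)=\int_0^1\operatorname{vol}\{\tilde f_i\ge s\}\,ds\ge\int_\delta^1\operatorname{vol}\big(S+a_i(\{f\ge s\}+\eta\mathbb B)\big)\,ds .$$
Apply Fatou's lemma and Lemma A.1(i), let $\delta\downarrow0$, and use (A.3). We obtain
$$\limsup a_i^{-q}\operatorname{vol}(C_i)\ge\int_0^1\Psi(\{f\ge s\})\,ds\ge\ell\Big(\int f\,d\gamma\Big).$$
A translation of length at most $\rho$ changes the Gaussian measure of a set by at most $\rho$. Therefore $\int f\,d\gamma\ge b-\gamma\{|z|>M\}-\rho$. Letting $M\to\infty$ and $\rho\to0$ gives a contradiction. □

**Proof of Theorem 1.** *Step 1: the information.* Let $\Sigma_n$ be the covariance matrix that $(X_1,\dots,X_n)$ would have if the innovations had covariance $J^{-1}$. Let $E$ be the $mn\times m$ matrix consisting of $n$ copies of $I$, and put $\mathcal I_n=E^{\mathrm T}\Sigma_n^{-1}E$. The Gauss–Markov theorem and (A.1), with $J^{-1}$ in place of $\Sigma_\varepsilon$, give
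$$\mathcal I_n^{-1}\le\sum_jD_jJ^{-1}D_j^{\mathrm T}=a_n^2(\Omega_J+o(1)).$$

For the converse we use Adenstedt's theorem [1]. Let $T_n$ be the $n\times n$ covariance matrix belonging to a scalar spectral density $(2\pi)^{-1}|1-e^{ix}|^{-2d}g(x)$, where $g$ is even, positive and continuous, and $g(0)=1$. The theorem states that
$$(\mathbf 1^{\mathrm T}T_n^{-1}\mathbf 1)^{-1}\sim a_n^2\,\kappa/\Gamma(d)^2 .$$

By (A2) and Abel summation, $B(1)=\Gamma(d)A_\infty$. Put $B_0=B(1)J^{-1}B(1)^{\mathrm T}$, and let $g(x)$ be the smallest eigenvalue of
$$B_0^{-1/2}B(e^{ix})J^{-1}B(e^{ix})^*B_0^{-1/2}.$$
By (A4), $g$ has the required properties. Comparison of spectral densities gives $\Sigma_n\ge T_n\otimes B_0$, so that $\mathcal I_n^{-1}\ge(\mathbf 1^{\mathrm T}T_n^{-1}\mathbf 1)^{-1}B_0$. Thus
$$\mathcal I_n^{-1}=a_n^2(\Omega_J+o(1)).\tag{A.4}$$

*Step 2: shifting the innovations.* For $j\le n$, put $H_j=J^{-1}\sum_tA_{t-j}^{\mathrm T}(\Sigma_n^{-1}E)_t$, where the subscript $t$ denotes the $t$th block. Then
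$$\sum_jA_{t-j}H_j=I\quad(1\le t\le n),\qquad\sum_jH_j^{\mathrm T}JH_j=\mathcal I_n,\qquad\sum_jD_jH_j=I.$$
With $D_j'=D_j-\mathcal I_n^{-1}H_j^{\mathrm T}J$, it follows that
$$\sum_jD_j'J^{-1}D_j'^{\mathrm T}=\sum_jD_jJ^{-1}D_j^{\mathrm T}-\mathcal I_n^{-1}=o(a_n^2).$$
Together with (A.2) and (A.4), this shows that the matrices $h_j=a_nH_j\Omega_J^{1/2}$ satisfy
$$\max_j|h_j|\to0,\qquad\sum_jh_j^{\mathrm T}Jh_j\to I.\tag{A.5}$$

Replacing each $\varepsilon_j$ by $\varepsilon_j+h_ju$ turns a sample with $\theta=0$ into one with $\theta=a_n\Omega_J^{1/2}u$. Let $Q_{n,u}$ be the law of the enlarged observation $\omega$, which consists of the shifted innovations, the $\mu_t$ and the randomization. The region $C_n$ is a function of $\omega$.

For each $n$, set all but finitely many $h_j$ to zero, in such a way that the omitted part of $\sum|h_j|^2$ tends to zero. By (A3), this changes $Q_{n,u}$ by $o(1)$ in Hellinger distance for each $u$.

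By (A3), the location family of $p_\varepsilon$ is differentiable in quadratic mean. Hence (A.5) gives local asymptotic normality, by the proof of [24, Thm. 7.2] with Lindeberg's theorem (see [13] for related long-memory results). That is, under $Q_{n,0}$ the likelihood ratios satisfy
$$Z_n(u)=\tilde Z_n(u)+o_P(1),\qquad\tilde Z_n(u)=e^{\langle u,\Delta_n\rangle-|u|^2/2},\qquad\Delta_n\Rightarrow\gamma .$$
They are uniformly integrable, since their means are at most one and their limit has mean one.

*Step 3: averaging.* Give $u$ the prior $N(0,\sigma^2I)$, and let $\bar Q_n$ be the joint law of $(u,\omega)$. For fixed $M$, the quantity
$$|Z_n(u)-\tilde Z_n(u)|\,\mathbf 1\{|\Delta_n|\le M\}$$
tends to zero in $L^1(N(0,\sigma^2I)\otimes Q_{n,0})$. The integral of $\tilde Z_n(u)\mathbf 1\{|\Delta_n|\le M\}$ tends to one as first $n\to\infty$ and then $M\to\infty$. Let $M=M_n$ increase slowly. Then $\bar Q_n$ is within $o(1)$ in total variation of a law under which $u$, given $\omega$, has distribution $N(c_\sigma\Delta_n,c_\sigma I)$, where $c_\sigma=\sigma^2/(1+\sigma^2)$.

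Put $K_n=\{u:R+a_n\Omega_J^{1/2}u\subset C_n\}$. Validity implies
$$1-\alpha\le\bar Q_n(u\in K_n)+o(1)\le\mathbf E_{\bar Q_n}\gamma(K_n-c_\sigma\Delta_n)+\eta_\sigma+o(1),$$
where $\eta_\sigma$ is the total variation distance between $N(0,c_\sigma I)$ and $\gamma$.

Apply Lemma A.2, with standardization by $\Omega_J$, to the translate $C_n-a_nc_\sigma\Omega_J^{1/2}\Delta_n$, which has the same volume as $C_n$. Since $\ell$ is affine and nondecreasing,
$$\mathbf E_{\bar Q_n}\min\{a_n^{-q}\operatorname{vol}(C_n),\ell(1)\}\ge\ell(1-\alpha-\eta_\sigma)-o(1).$$
The left side is, up to $o(1)$, an average over $\theta$ of the expectations in Definition 2. Letting $\sigma\to\infty$ proves the bound. Its positivity follows from (A.7) below. □

**Proof of Theorem 2.** The regions are translation equivariant, so we take $\theta=0$. Define $R^\delta$ like $\hat R^\delta$, with $p$ in place of $\hat p$. For small $\delta$, these sets are compact, and they decrease to $R$ as $\delta\downarrow0$. Put $e_n=n^{-c_0}\log n$. On $\mathcal E_n$, for large $n$ and $1\le x\le2$,
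$$R\subset R^{(x-e_n)\delta_n}\subset\hat R^{x\delta_n}\subset R^{(x+e_n)\delta_n}\subset R^{3\delta_n}.\tag{A.6}$$
In particular, $C_n(K)$ covers the ridge whenever $\mathcal E_n$ occurs and $\xi_n\in K$.

Under (R), the map that sends a triple $(b,g,H)$ to the projection of $g$ onto the last $q$ eigenvectors of $H$ is Lipschitz near $j_p(R)$. It vanishes there on $\mathcal R$. Hence $|G|\le C\delta$ on $R^\delta$ for small $\delta$. The rank condition gives $\operatorname{dist}(y,\mathcal M)\le C|G(y)|$ near $R$. Since $\delta_n=o(a_n)$, Lemma A.1(ii) applies to $R^{3\delta_n}$.

(i) Validity follows from Lemmas 1 and 2. The upper bound for the volume follows from (A.6) and Lemma A.1(ii). For the lower bound, apply Lemma A.1(i) to slightly smaller homothetic copies of $K$ in its interior.

(ii) Define the deterministic numbers $v_n(\Lambda)$ by (4.1), with $R^{x\delta_n}$ in place of $\hat R^{x\delta_n}$. The integrand is nondecreasing in $x$ and takes values in $[0,N_n]$. Hence (A.6) gives $|\hat v-v_n|\le e_nN_n$ on $\mathcal E_n$. As $e_nN_n^2\to0$, the selection probabilities on $\mathcal E_n$ are $(1+o(1))\,p_n(\Lambda)$, uniformly in $\Lambda$. Here $p_n(\Lambda)\propto\exp\{-N_nv_n(\Lambda)\}$ does not depend on the data. The coverage probability is therefore at least
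$$\sum_{\Lambda\in\mathcal K_n}p_n(\Lambda)\int\mathbf P(\xi_n\in K)\,\Lambda(dK)-o(1).$$
By inclusion–exclusion and Lemma 2, uniformly over the sets that occur,
$$|\mathbf P(\xi_n\in K)-\gamma(K)|\le C2^{N_n}n^{-1/4}+\|\gamma_n-\gamma\|_{\mathrm{TV}}\to0 .$$
This proves validity.

For $N_n\ge L$, the conditional mean of $\min\{a_n^{-q}\operatorname{vol}(C_n^*),L\}$ given the data is at most that of $\hat v(\hat\Lambda)$. Since the entropy of the selection probabilities is at most $\log N_n$, the latter mean is at most
$$\min_{\mathcal K_n}\hat v+\frac{\log N_n}{N_n}.$$
For fixed $\Lambda$, (A.6) and Lemma A.1(ii) give $\hat v(\Lambda)\le\int\Psi\,d\Lambda+o(1)$ on $\mathcal E_n$. Thus $\operatorname{size}(C^*)\le\inf_{\mathcal K}\int\Psi\,d\Lambda$.

Finally, take a random set admissible in (2.1) for some $\beta>1-\alpha$. Each of its values is the intersection of a decreasing sequence of finite unions of dyadic cubes. By compactness, the projections decrease to the projections of the limit, so $\Psi$ converges along this sequence. Approximating the weights by rationals shows that $\inf_{\mathcal K}\int\Psi\,d\Lambda\le W_\Omega(\beta)$. Let $\beta\downarrow1-\alpha$ and use the continuity of $W_\Omega$ on $(0,1)$. □

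In the remaining proofs, put $s_0=(\det\Omega)^{1/2}\operatorname{vol}_k(S)$. Let $\omega_q$ be the volume of the unit ball of $\mathbb R^q$, so that $W_\chi=s_0\omega_qr^q$.

**Proof of Theorem 3.** Clearly $W\le W_\chi$. The smallest volume of a subset of $\mathbb R^q$ with Gaussian measure $\beta$ is $v(\beta)=\omega_q\chi^2_q(\beta)^{q/2}$. The function $v$ is increasing and convex, because $v'$ is the reciprocal of the Gaussian density on the boundary of the corresponding ball. The set $\pi_yK$ has Gaussian measure at least $\gamma(K)$ in $N_y$. Jensen's inequality therefore gives
$$W\ge s_0\,\omega_q\,\chi_q^2(1-\alpha)^{q/2},\tag{A.7}$$
which is the stated bound.

For sharpness, fix $\eta>0$. Choose $K=K'\times K''\subset\mathbb R^k\times\mathbb R^q$, a product of centered balls, with $\gamma(K)\ge1-\alpha$ and $\operatorname{vol}_q(K'')<v(1-\alpha)+\eta$. Consider the flattened ellipsoid
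$$M=\{y:\ y_1^2+\dots+y_k^2+y_{k+1}^2/b^2=1,\ \ y_{k+2}=\dots=y_m=0\}.$$
As $b\to0$, its normal spaces converge to $\{0\}\times\mathbb R^q$ in normalized surface measure. The volume of a projection of $K$ depends continuously on the subspace. So we can fix $b$ such that the average of $\operatorname{vol}_q(\pi_yK)$ over $M$ is less than $v(1-\alpha)+2\eta$.

It remains to approximate $M$ by a ridge. Let $\mu_t$ have density $p_\mu(y)=f(\operatorname{dist}(y,M)^2)$. Here $f\ge0$ is smooth and nonincreasing, $f'(0)<0$, and $f$ vanishes outside an interval so short that $p_\mu$ is smooth. By symmetry, $\mu_t$ is centered.

On $M$, the gradient of $p_\mu$ is zero and the Hessian is $2f'(0)\pi_y$. Hence the eigenvalue and rank conditions of (R) hold on $M$, and the corresponding map $G$ has no other zeros in a neighborhood $U$ of $M$. Take $\tau_1=|f'(0)|$. Take $\tau_0<f(0)$ so close to $f(0)$ that $\{p_\mu\ge\tau_0\}\subset U$.

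Let the coordinates of $X_t$ be independent Gaussian FARIMA$(0,d,0)$ processes with innovation variance $\sigma^2$. As $\sigma\to0$, $p$ converges to $p_\mu$ uniformly with all derivatives. By the implicit function theorem, for small $\sigma$ the ridge $R$ satisfies (R) and is the graph of a normal field over $M$ that tends to zero in $C^1$. Since $\Omega$ is scalar, standardization does not change the normal spaces. Thus $W\le\Psi(K)\le s_0\{v(1-\alpha)+3\eta\}$ for small $\sigma$. □

Let $\varsigma$ denote the uniform probability measure on the unit sphere. The next lemma combines rearrangement with a radial comparison in the spirit of [5].

**Lemma A.3.** *Let $l\ge2$.*

(i) *For compact $K\subset\mathbb R^l$, put $h_K(u)=\frac12\operatorname{vol}_1\{\langle u,z\rangle:z\in K\}$. Then $\gamma(K)\le\int F_l(h_K(u))\,\varsigma(du)$.*

(ii) *For $x_0>0$, the inequality $F_l(x)\le F_l(x_0)+F_l'(x_0)(x-x_0)$ holds for all $x\ge0$ if and only if $x_0\ge r_l^*$.*

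*Proof.* (i) The Brascamp–Lieb–Luttinger inequality [6] states that $\int_{\mathbb R^l}\prod_{j}f_j(\langle u_j,z\rangle)\,dz$ does not decrease when finitely many nonnegative functions $f_j$ on $\mathbb R$ are replaced by their symmetric decreasing rearrangements. Apply it to the $l$ coordinate factors of the Gaussian density and to the indicators of finitely many projections of $K$. This gives
$$\gamma(K)\le\gamma\Big(\bigcap_j\{z:|\langle u_j,z\rangle|\le h_K(u_j)\}\Big).$$
By the Lindelöf property, the intersection $K^\circ$ of these closed slabs over all unit vectors equals a countable subintersection. Hence $\gamma(K)\le\gamma(K^\circ)$. Every nonzero $z\in K^\circ$ satisfies $|z|\le h_K(z/|z|)$. Now integrate in polar coordinates.

(ii) The function $F_l$ is strictly convex on $[0,\sqrt{l-1}]$ and strictly concave afterwards. So $xF_l'(x)-F_l(x)$ first increases from $0$ and then decreases to $-1$. It has a unique positive root $r_l^*>\sqrt{l-1}$, and the stated inequality at $x=0$ is equivalent to $x_0\ge r_l^*$. In that case the tangent lies above $F_l$ at $0$ and on the concave part. It then also lies above $F_l$ on the convex part. □

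We also need a fact from convex geometry. Let a smooth hypersurface $S$ bound a convex body, with unit normals $u_y$. The projection of the body along a unit vector $e$ has volume $\frac12\int_S|\langle e,u_y\rangle|\,dy$. The cosine transform is injective on even measures [23, Sect. 3.5]. Hence
$$\text{the brightness is constant}\iff\pm u_y\text{ is uniformly distributed under surface measure.}\tag{A.8}$$

**Proof of Theorem 4.** Suppose that (a)–(c) hold. By (A.8), $\Psi(K)=2s_0\int h_K\,d\varsigma$. Lemma A.3 gives
$$\gamma(K)\le1-\alpha+F_m'(r)\{\Psi(K)/(2s_0)-r\}.$$
Taking expectations shows that $W\ge2s_0r=W_\chi$.

Conversely, suppose that $W=W_\chi$. By (A.3), the ball $r\mathbb B$ minimizes $\Psi(K)-\ell(\gamma(K))$. Let $\psi$ be a smooth function on the unit sphere. For small $|t|$, $r+t\psi$ is the support function of a convex body $K_t$, whose radial function is $r+t\psi+O(t^2)$. The support function of $\pi_yK_t$ is the restriction of $r+t\psi$ to $N_y$. Differentiation at $t=0$ gives
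$$(\det\Omega)^{1/2}r^{q-1}\int_S\int_{\{u\in N_y:|u|=1\}}\psi(u)\,du\,dy=\ell'\,F_m'(r)\int\psi\,d\varsigma,$$
where $\ell'$ is the slope of $\ell$ and $du$ is counting measure if $q=1$. Thus the Gauss map $\nu(y,u)=u$ of the unit normal bundle sends the measure $du\,dy$ to $c\,\varsigma$ for some $c>0$.

Up to sign, the Jacobian of $\nu$ is $\det\mathrm{II}_{y,u}$, where $\mathrm{II}_{y,u}$ is the second fundamental form in direction $u$ [8]. For every open subset $O$ of the bundle, the area formula gives
$$\int_Odu\,dy\le c\,\varsigma(\nu(O))\le C\int_O|\det\mathrm{II}_{y,u}|\,du\,dy .$$
Shrinking $O$ to a point shows that $\mathrm{II}_{y,u}$ is nonsingular everywhere.

Let $y$ be a point of $S$ farthest from the origin, and put $u=y/|y|$. Then $\mathrm{II}_{y,u}$ is definite and $\mathrm{II}_{y,-u}=-\mathrm{II}_{y,u}$. If $q\ge2$, we can join $u$ to $-u$ in the unit sphere of $N_y$, and an eigenvalue must vanish on the way. This proves (a).

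Now $S$ is a compact connected embedded hypersurface with nowhere vanishing Gauss–Kronecker curvature. By Hadamard's theorem, or its counterpart for simple plane curves, it bounds a convex body. So (A.8) proves (b).

Finally, $x\mapsto2s_0x-\ell(F_m(x))$ attains its minimum over $x\ge0$ at $r$. This forces $\ell'F_m'(r)=2s_0$ and gives the inequality of Lemma A.3(ii) with $x_0=r$. Hence (c) holds.

For the last assertion, let $\xi\sim\gamma$. Differentiating $\gamma(tr\mathbb B)$ at $t=1$ gives
$$rF_m'(r)=\operatorname{cov}\big(|\xi|^2,\mathbf 1\{|\xi|>r\}\big)\le\{2m\alpha(1-\alpha)\}^{1/2}.$$
The right side is at most $1-\alpha=F_m(r)$ if $\alpha\le1/(2m+1)$. □

**Proof of Theorem 5.** Write $F=F_{k+1}$ and $r^*=r^*_{k+1}$. Since $r^*>\sqrt k$, the function $g$ is convex and increasing on $[r^*,\infty)$. Hence $K_c$ is a convex body for $c>g(r^*)$. As $q\ge2$, its Gaussian measure increases continuously from $0$ to $1$, so $c$ is well defined.

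For compact $K$, let $K(z'')\subset\mathbb R^{k+1}$ be its slice at $z''$. The normal spaces of $S$ are $\mathbb Ru_y\times\mathbb R^{q-1}$. By Fubini's theorem and (A.8),
$$\Psi(K)=2s_0\iint h_{K(z'')}(u)\,\varsigma(du)\,dz''.$$
Let $\phi$ be the standard Gaussian density on $\mathbb R^{q-1}$. For $b>0$, Lemma A.3(i) applied to each slice gives
$$b\,\gamma(K)-\frac{\Psi(K)}{2s_0}\le\int\max_{x\ge0}\{b\,\phi(z'')F(x)-x\}\,dz''.\tag{A.9}$$
By Lemma A.3(ii), the maximum is attained at $x=0$ if $b\phi(z'')F'(r^*)<1$. Otherwise it is attained at the solution $x\ge r^*$ of $b\phi(z'')F'(x)=1$.

The product $\phi(z'')F'(x)$ is a constant multiple of $\exp[-\{g(x)+|z''|^2\}/2]$. We can therefore choose $b$ such that the last equation reads $g(x)+|z''|^2=c$. The slices of $K_c$ are then empty in the first case, and they are balls with the maximizing radius in the second. So $K_c$ gives equality in (A.9).

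It follows that every compact $K$ satisfies
$$\Psi(K)\ge\Psi(K_c)+2s_0b\,\{\gamma(K)-(1-\alpha)\}.$$
Taking expectations proves that $W=\Psi(K_c)$. □
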